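# THE SIZE OF EIGENVALUE OPTIMIZERS ON THE NONCOMMUTATIVE BALL AND POLYDISC

Claude

*Autonomous unpublished manuscript*

**Abstract.** A symmetric polynomial of degree at most $2d$ in $n\ge2$ noncommuting (nc) variables attains its smallest eigenvalue over the nc ball, and over the nc polydisc, at a tuple of real symmetric matrices of size $\sigma(d)=1+n+\dots+n^d$. We ask how far this size can be lowered, and prove three results. (1) On the ball, for $d\ge2$, it cannot be lowered even by one. (2) On the polydisc, size $\sigma(d-1)+\rho$ suffices, where $\rho\approx n^{d-1/2}$ is the largest integer with $\rho(\rho+1)\le n^{2d-1}+n^d$; this is optimal for $d\ge2$ and $n\ge17$. (3) In degree $2d+1$ the optimal size is $\sigma(d)$ on both sets. It follows that for $d\ge2$ the order $d+1$ of the exact semidefinite program of Cafuta, Klep and Povh is optimal on the ball. On the polydisc, order $d$ is already exact.

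*2020 Mathematics Subject Classification.* Primary 90C22, 14P10; Secondary 47A20, 47A57.

*Key words and phrases.* noncommutative polynomial, eigenvalue optimization, test rank, moment problem, extreme point, dilation, free positivity.

## 1. Introduction

Positivity of a polynomial in *noncommuting* (nc) variables refers to its values at matrices of all sizes. On the nc ball $\mathbb B$ and the nc polydisc $\mathbb D$ one size is enough, and it depends only on the degree and the number of variables [HM04, §2]. Helton, Klep and McCullough call the least such size the *test rank* [HKM12, Remark 1.2]. It is also the worst-case size of an eigenvalue optimizer. This paper is about its exact value.

**1.1. Motivation.** Cafuta, Klep and Povh [CKP12] showed that the smallest eigenvalue of an nc polynomial of degree $2d$ on $\mathbb B$ or $\mathbb D$ is computed by one semidefinite program (SDP), namely the relaxation of order $d+1$ in the hierarchy of [PNA10]. From its dual solution they extract an optimizer of size at most $\sigma(d)=1+n+\dots+n^d$. The two sets receive the same proof and the same bounds. The construction in [HKM12, Proposition 2.5] extends the size bound to degree $2d+1$ and to all domains defined by monic linear matrix inequalities.

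Similar questions arise elsewhere. Fritz, Netzer and Thom [FNT14] bound the dimension in which an element of a free group algebra attains its norm, and Courtney and Shulman [CShu] improve their bound for binomials. Courtney and Sherman [CShe, Example 3.2] give $*$-polynomials in one contraction whose norm is first attained in a prescribed dimension. Optimization under dimension constraints is studied in [NFAV15].

We know of no matching lower bounds for $\mathbb B$ or $\mathbb D$. A routine argument gives $\sigma(d-1)$: take a generic tuple of that size and a vector, and sum the hermitian squares of their relations of degree $d$. This leaves a gap of a factor of about $n$.

**1.2. Contribution.** Let $n\ge2$, and let $\tau_{\mathbb B}(k)$ and $\tau_{\mathbb D}(k)$ be the test ranks in degree $k$.

First, we determine the test rank of the ball in every degree (Theorem 3.1):
$$\tau_{\mathbb B}(k)=\sigma(\lfloor k/2\rfloor)\quad\text{for all }k\ge3,$$
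and $\tau_{\mathbb B}(k)=1$ for $k\le2$. The difficulty lies in even degree. There the moments do not record the largest block of an optimizer of size $\sigma(d)$, and we must make the ball constraint force that block, one column at a time.

Second, the polydisc behaves differently (Theorem 4.1). We have $\tau_{\mathbb D}(2d+1)=\sigma(d)$, but
$$\tau_{\mathbb D}(2d)\le\sigma(d-1)+\Big\lfloor\sqrt{n^{2d-1}+n^d+\tfrac14}-\tfrac12\Big\rfloor ,$$
with equality when $d\ge2$ and $n\ge17$. Thus for $d\ge2$ the ratio $\tau_{\mathbb B}(2d)/\tau_{\mathbb D}(2d)$ is asymptotic to $\sqrt n$ as $n\to\infty$. For quartics in 17 variables the two test ranks are 307 and 89.

Third, for $d\ge2$ the degree bound in the Nichtnegativstellensatz of [CKP12] is optimal on the ball, while it can be lowered on the polydisc (Corollary 5.1).

**1.3. Reader's guide.** In §2 we fix notation and express test ranks through extreme points of a moment problem. The ball is treated in §3 and the polydisc in §4. Degrees of certificates are the subject of §5.

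## 2. Notation and Preliminaries

**2.1. Polynomials, tuples and test ranks.** Throughout, $n\ge2$. The free algebra $\mathbb R\langle X\rangle$ on $X_1,\dots,X_n$ carries the involution $*$ that reverses words. The polynomials of degree at most $k$ form a space $\mathbb R\langle X\rangle_k$ of dimension $\sigma(k)$.

A *tuple* $A=(A_1,\dots,A_n)$ consists of symmetric operators on a finite-dimensional Euclidean space, whose dimension is the *size* of $A$. Put
$$\mathbb B=\Big\{A\ \Big|\ \sum_iA_i^2\preceq I\Big\},\qquad \mathbb D=\{A\mid A_i^2\preceq I\text{ for all }i\}.$$
The letter $\mathbb K$ stands for either set. Both are closed under direct sums and compressions. A tuple is *irreducible* if it has no nontrivial invariant subspace, or equivalently, if every symmetric operator commuting with it is scalar. This is an open condition.

**Definition 2.1.** The *test rank* $\tau_{\mathbb K}(k)$ is the least $N$ such that every $f=f^*\in\mathbb R\langle X\rangle_k$ which is positive semidefinite on the tuples of size $N$ in $\mathbb K$ is positive semidefinite on $\mathbb K$.

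Equivalently, it is the least $N$ such that every $f=f^*$ of degree at most $k$ attains its smallest eigenvalue over $\mathbb K$ in size at most $N$. It is nondecreasing in $k$.

**2.2. Extreme moment functionals.** For $A\in\mathbb K$ and a unit vector $\xi$, let
$$L_{A,\xi}(g)=\langle g(A)\xi,\xi\rangle,\qquad H_j=\{g(A)\xi\mid \deg g\le j\}.$$
Let $\mathcal L_{\mathbb K}(k)$ be the set of restrictions of these functionals to $\mathbb R\langle X\rangle_k$. Taking direct sums shows that it is convex.

Put $d=\lfloor k/2\rfloor$. The *rank* of $L=L_{A,\xi}\in\mathcal L_{\mathbb K}(k)$ is the rank of the Hankel matrix $(L(u^*w))$ indexed by words of degree at most $d$. It equals $\dim H_d\le\sigma(d)$. Compressing $A$ to $H_d$ does not change $L$. Hence the rank of $L$ is the least size of a tuple in $\mathbb K$ representing it, and $\mathcal L_{\mathbb K}(k)$ is compact.

**Proposition 2.2.** *The test rank $\tau_{\mathbb K}(k)$ is the largest rank of an extreme point of $\mathcal L_{\mathbb K}(k)$, and this rank is attained at an exposed point. In particular, $\tau_{\mathbb K}(k)\le\sigma(\lfloor k/2\rfloor)$.*

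*Proof.* The smallest eigenvalue of $f$ over $\mathbb K$ is the minimum of $L\mapsto L(f)$, which is attained at an extreme point. Conversely, by Straszewicz's theorem [Roc70, Theorem 18.6], every extreme point of a compact convex set in finite dimensions is a limit of exposed points. Rank is lower semicontinuous, so the largest rank occurs at an exposed point $L$. This $L$ is the only minimizer for some $f=f^*$, and $f$ has no optimizer of size less than the rank of $L$. ∎

We shall test extremality as follows. Let $d\ge1$ and $L=L_{A,\xi}$, where $A$ acts on $H=H_d$. Suppose
$$L=\tfrac12(L_++L_-),\qquad L_\pm=L_{A^\pm,\xi^\pm}\in\mathcal L_{\mathbb K}(k). \tag{1}$$
Put $A'=A^+\oplus A^-$ and $\xi'=(\xi^+\oplus\xi^-)/\sqrt2$. The map $g(A)\xi\mapsto g(A')\xi'$, for $\deg g\le d$, is an isometry. We use it to regard $H$ as a subspace of the space of $A'$. Let $\Pi$ be the projection onto the first summand, let $T$ be its compression to $H$, and put
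$$F_i=\{x\in H\mid A_i'x=A_ix\}.$$

**Lemma 2.3.** *In this situation:*

1. *$H_{d-1}\subseteq F_i$, and $\langle(TA_i-A_iT)x,y\rangle=0$ for $x,y\in F_i$.*
2. *If $x\in F_i$ and $\|A_ix\|=\|x\|$, then $\langle TA_ix,A_ix\rangle=\langle Tx,x\rangle$.*
3. *If $k$ is odd, then $A$ is the compression of $A'$ to $H$.*
4. *If $k$ is even and $T$ is scalar, then $L_+=L$.*
5. *If $A$ is irreducible and $F_i=H$ for all $i$, then $L_+=L$.*

*Proof.* The inclusion in item 1 is immediate, and the identity holds because $\Pi$ commutes with $A'_i$. In item 2, $A_i'$ is a contraction, so $A_i'^2x=x$, and we again commute it past $\Pi$. Item 3 follows by evaluating $L(g^*X_ih)$ for $\deg g,\deg h\le d$. For such $g,h$ we have
$$\tfrac12L_+(g^*h)=\langle Th(A)\xi,g(A)\xi\rangle,$$
which gives item 4. In item 5, $T$ is scalar by item 1, and the last formula holds for all $g,h$. ∎

**2.3. Banded tuples.** For a fixed $d\ge2$, let $W$ be the Euclidean space with orthonormal basis $e_w$, indexed by words of degree at most $d-1$. The *degree* of $e_w$ is that of $w$. Put
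$$\xi=e_1,\qquad V=\operatorname{span}\{e_w\mid\deg w\le d-2\},\qquad m=\dim W=\sigma(d-1),$$
where $1$ is the empty word.

A tuple $C$ on $W$ is *banded* if $\langle C_ie_u,e_w\rangle=0$ whenever $|\deg u-\deg w|\ge2$. It is *generating* if the vectors $w(C)\xi$ with $\deg w\le d-1$ form a basis of $W$. Generating tuples form a nonempty Zariski open subset of the space of banded tuples. For an example, let $C_i$ be the adjacency matrix of the edges $\{w,X_iw\}$.

If $C$ is banded and generating, and a tuple $A$ on a space containing $W$ agrees with $C$ on $V$, then $H_{d-1}=W$ for the pair $(A,\xi)$.

## 3. The test rank of the ball

**3.1. Main result.**

**Theorem 3.1.** *Let $n\ge2$. Then $\tau_{\mathbb B}(k)=1$ for $k\le2$, and $\tau_{\mathbb B}(k)=\sigma(\lfloor k/2\rfloor)$ for $k\ge3$.*

Thus for every $d\ge2$, some symmetric polynomial of degree at most $2d$ is positive semidefinite on all tuples in $\mathbb B$ of size less than $\sigma(d)$, but not on $\mathbb B$.

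**3.2. Proof of Theorem 3.1.** Until the end of §3.2.6 we fix $d\ge2$ and $k=2d$. We start with a tuple on $W$ and add $n^d$ columns, each of which is forced by the earlier ones. Such a chain is hard to write down directly, so we construct an irreducible limit of chains.

*3.2.1. Adding one column.* Let $A\in\mathbb B$ act on $H\supseteq W$. Write
$$\Delta_A=I-\sum_iA_i^2,\qquad K_A=\ker\Delta_A,\qquad \mathbf Ax=(A_1x,\dots,A_nx).$$
The *defect* of $A$ is the rank of $\Delta_A$, and $\Delta_A^+$ is the Moore–Penrose inverse of $\Delta_A$. For $\gamma\in H^n$ put
$$\gamma_0=-\sum_iA_i\gamma_i,\qquad Q_A(\gamma)=\|\gamma\|^2+\langle\Delta_A^+\gamma_0,\gamma_0\rangle,\qquad D=\Delta_A-\sum_i\gamma_i\gamma_i^t .$$
Sums over $i$ always run from $1$ to $n$. For $\alpha\in\mathbb R^n$, define a tuple $B=A[\gamma,\alpha]$ on $H\oplus\mathbb Re$ by
$$B_i=\begin{bmatrix}A_i&\gamma_i\\ \gamma_i^t&\alpha_i\end{bmatrix},\qquad\text{so that}\qquad
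\Delta_B=\begin{bmatrix}D&\gamma_0-\sum_i\alpha_i\gamma_i\\ *&1-\|\gamma\|^2-\|\alpha\|^2\end{bmatrix}. \tag{2}$$
We call $B$ a *dilation* of $A$ if $B\in\mathbb B$ and $\gamma_1,\dots,\gamma_n\perp V$. Testing (2) on $K_A$ shows that $\gamma$ then lies in
$$\mathcal R_A=\big(K_A^n+V^n+\mathbf AK_A\big)^\perp .$$
Apart from the condition involving $V$, this is the dilation subspace used by Evert and Helton [EH19]. For every $\gamma\in\mathcal R_A$,
$$K_A\subseteq\ker\Delta_B\quad\text{and}\quad B_ix=A_ix\ \text{ for }x\in K_A+V. \tag{3}$$

**Definition 3.2.** The tuple $A$ is *regular* if the sum $K_A^n+V^n+\mathbf AK_A$ is direct. A dilation $B$ of $A$ is *taut* if it has the same defect as $A$ and there is $v\in K_B\setminus H$ with $B_iv\in H$ for all $i$.

The map $\mathbf A$ is isometric on $K_A$. So $A$ is regular precisely when $K_A\cap V=0$ and no nonzero $x\in K_A$ has $\mathbf Ax\in(K_A+V)^n$.

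**Lemma 3.3.** *Let $\gamma\in\mathcal R_A$, $\nu\in\mathbb R^n$ and $g=\sum_i\nu_i\gamma_i$. Suppose*
$$Q_A(\gamma)+\|\nu\|^2-\langle\Delta_A^+g,g\rangle=1. \tag{4}$$
*Put $\phi=\Delta_A^+(\gamma_0-g)$, $\alpha_i=\nu_i+\langle\phi,\gamma_i\rangle$ and $B=A[\gamma,\alpha]$. Let $Jx=x+\langle\phi,x\rangle e$ for $x\in H$.*

1. *We have $\Delta_B=JDJ^t$.*
2. *If $D\succ0$ on $K_A^\perp$, then $B$ is a dilation with the same defect as $A$. If moreover $A$ is regular and $\|\nu\|\ne1$, then $B$ is regular.*
3. *The taut dilations of $A$ are exactly those obtained in item 2 with $\nu=0$. In particular, taut dilations of regular tuples are regular.*

*Proof.* All of $\gamma_0,\dots,\gamma_n$ lie in the range of $\Delta_A$. Hence $\Delta_A\phi=\gamma_0-g$, and the off-diagonal entry in (2) is $D\phi$. The corner entry minus $\langle D\phi,\phi\rangle$ equals
$$1-\|\gamma\|^2-\|\nu\|^2-\langle\phi,\gamma_0+g\rangle,$$
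which vanishes by (4). This proves item 1.

If $D\succ0$ on $K_A^\perp$, then $\Delta_B\succeq0$ and $K_B=K_A+\mathbb Rv$, where $v=e-\phi$. Note that $\langle B_iv,e\rangle=\nu_i$. The vector with components $J\gamma_i=B_ie-\nu_ie$ is orthogonal to $K_B^n+V^n+\mathbf AK_A$, whereas
$$\sum_i\langle B_iv,J\gamma_i\rangle=\langle v,e\rangle-\|\nu\|^2=1-\|\nu\|^2 .$$
Now let $A$ be regular and $\|\nu\|\ne1$. If $x\in K_A$ and $\mathbf B(x+cv)\in(K_B+V)^n$, it follows that $c=0$. Then $\mathbf Ax\in(K_A+V)^n$, since $v\notin H$, and so $x=0$. Also $K_B\cap V=K_A\cap V=0$. This proves item 2.

For $\nu=0$ the vector $v$ shows that $B$ is taut. Conversely, let $B=A[\gamma,\alpha]$ be taut. By (3) we can normalize the vector in Definition 3.2 to $v=e-\phi$ with $\phi\in H\ominus K_A$. The condition $B_iv\perp e$ reads $\alpha_i=\langle\phi,\gamma_i\rangle$. The two components of $\Delta_Bv=0$ then give $\Delta_A\phi=\gamma_0$ and $Q_A(\gamma)=1$. By item 1 and equality of the defects, $D\succ0$ on $K_A^\perp$. ∎

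*3.2.2. Taut chains give extreme points.* Let $\mathcal T_0$ be the set of banded generating tuples $C$ on $W$ with $\Delta_C\succ0$. Let $\mathcal T_{j+1}$ be the set of taut dilations of members of $\mathcal T_j$. The members of $\mathcal T_j$ act on $W_j=W\oplus\mathbb R^j$ and have defect $m$. The induction in the next proof is a form of facial reduction, cf. [BW81].

**Proposition 3.4.** *If $A\in\mathcal T_j$ is irreducible, then $L_{A,\xi}$ is an extreme point of $\mathcal L_{\mathbb B}(2d)$ of rank $m+j$.*

*Proof.* By (3) we have $H_{d-1}=W$, and there are $v_1,\dots,v_j\in K_A$ with
$$W_l=W_{l-1}+\mathbb Rv_l,\qquad A_iv_l\in W_{l-1}.$$
Hence $A_iW_{l-1}\subseteq A_iW+W_{l-1}$, and $v_l=\sum_iA_i(A_iv_l)\in H_d+W_{l-1}$. By induction $H_d=W_j$, which gives the rank.

Consider a decomposition (1). We know that $W_0\subseteq F_i$. Suppose $W_{l-1}\subseteq F_i$ for all $i$. For $x\in W_{l-1}$,
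$$\langle A_i'v_l,x\rangle=\langle v_l,A_ix\rangle=\langle A_iv_l,x\rangle .$$
So $A_iv_l$ is the orthogonal projection of $A_i'v_l$ onto $W_{l-1}$. But
$$\sum_i\|A_iv_l\|^2=\|v_l\|^2\ge\sum_i\|A_i'v_l\|^2,$$
and therefore $A_i'v_l=A_iv_l$ for all $i$. By induction $F_i=W_j$, and Lemma 2.3(5) applies. ∎

*3.2.3. Passing to the closure.* The closure $\overline{\mathcal T}_0$ consists of all banded tuples in $\mathbb B$, as one sees by shrinking and then perturbing. The second part of the next proposition is the key to the construction: once the defect drops by one in the limit, tautness is no longer a restriction.

**Proposition 3.5.** *Let $A\in\overline{\mathcal T}_j$ be regular.*

1. *If $A$ has defect $m$, every taut dilation of $A$ lies in $\overline{\mathcal T}_{j+1}$.*
2. *If $A$ has defect $m-1$, every dilation of $A$ lies in $\overline{\mathcal T}_{j+1}$.*

*Proof.* Let $B=A[\gamma,\alpha]$ be the dilation, and choose $A^{(s)}\in\mathcal T_j$ converging to $A$.

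For item 1, the kernels and the pseudoinverses of $\Delta_{A^{(s)}}$ converge to those of $\Delta_A$, since the ranks agree. By regularity, $\mathcal R_{A^{(s)}}\to\mathcal R_A$. Choose $\gamma^{(s)}\in\mathcal R_{A^{(s)}}$ converging to $\gamma$, normalized by $Q_{A^{(s)}}(\gamma^{(s)})=1$. For large $s$, Lemma 3.3 yields taut dilations of $A^{(s)}$, and these converge to $B$.

For item 2, let $0<\theta<1$. Matrix convexity of the square gives
$$\Delta_{A[\theta\gamma,\theta\alpha]}\succeq\theta\Delta_B+(1-\theta)(\Delta_A\oplus1).$$
So $A[\theta\gamma,\theta\alpha]$ is a dilation whose kernel is exactly $K_A$. Since we can let $\theta\to1$, we may assume $K_B=K_A$. Then $B$ has defect $m$.

Put $z=\Delta_A^+\gamma_0$ and $\eta_i=\alpha_i-\langle z,\gamma_i\rangle$. By (2),
$$0<\langle\Delta_B(e-z),e-z\rangle=1-Q_A(\gamma)-\|\eta\|^2 .$$
Hence $c=(1-Q_A(\gamma))^{1/2}$ is positive.

Exactly one nonzero eigenvalue of $\Delta_{A^{(s)}}$ tends to $0$. Call it $\varepsilon_s^2$, and let $\psi_s$ be a unit eigenvector for it. After passing to a subsequence, an orthonormal basis of $K_{A^{(s)}}$ together with $\psi_s$ converges to an orthonormal basis of $K_A$. We claim there are $\gamma^{(s)}\to\gamma$ with
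$$\gamma^{(s)}\in\mathcal R_{A^{(s)}},\qquad \langle\gamma_0^{(s)},\psi_s\rangle=c\,\varepsilon_s,\qquad \langle\gamma_i^{(s)},\psi_s\rangle=\frac{\varepsilon_s\eta_i}{c}\quad(1\le i\le n),$$
where $\gamma_0^{(s)}=-\sum_iA_i^{(s)}\gamma_i^{(s)}$. Indeed, these are linear equations for $\gamma^{(s)}$. They converge to the equations defining $\mathcal R_A$, which $\gamma$ satisfies and which are linearly independent by regularity.

With this choice,
$$\phi^{(s)}:=\Delta_{A^{(s)}}^+\gamma_0^{(s)}=\frac c{\varepsilon_s}\psi_s+z+o(1).$$
Consequently
$$Q_{A^{(s)}}(\gamma^{(s)})\to Q_A(\gamma)+c^2=1,\qquad \langle\phi^{(s)},\gamma_i^{(s)}\rangle\to\eta_i+\langle z,\gamma_i\rangle=\alpha_i .$$
Rescale $\gamma^{(s)}$ so that $Q_{A^{(s)}}(\gamma^{(s)})=1$, and apply Lemma 3.3(1) with $\nu=0$. We obtain tuples $B^{(s)}\to B$ with $\Delta_{B^{(s)}}=J_sD_sJ_s^t$ of rank at most $m$. The limit $\Delta_B$ has $m$ positive eigenvalues. So for large $s$ the operator $D_s$ is positive definite on the $m$-dimensional space $K_{A^{(s)}}^\perp$, and $B^{(s)}\in\mathcal T_{j+1}$. ∎

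*3.2.4. All but $2n$ of the columns.* We now use Proposition 3.5(2) repeatedly, keeping one vector $q$ in reserve. The constant $19/24$ below is chosen to fit Lemma 3.7.

**Proposition 3.6.** *There are a regular irreducible tuple $A\in\overline{\mathcal T}_{n^d-2n}$ of defect $m-1$ and a unit vector $q\perp V$ such that all nonzero eigenvalues of $\Delta_A$ exceed $1/2$, and*
$$\Delta_Aq=\tfrac{19}{24}q,\qquad A_2q=\dots=A_nq=0. \tag{5}$$

*Proof. Step 1: the initial tuple.* Choose distinct basis vectors $p,q$ of $W$ of degree $d-1$, and a basis vector $r$ of degree $d-2$. Let $R$ be the span of the other basis vectors, listed by degree. Consecutive degrees in this list differ by at most one, and $R=0$ only if $n=d=2$.

Let $\Gamma$ be a symmetric tridiagonal matrix on $R$ with distinct diagonal entries and small nonzero off-diagonal entries. Its spectrum is simple and its eigenvectors have no zero coordinates. So every basis vector of $R$ is cyclic for $\Gamma$.

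Let $b=\sqrt{5/48}$, and let $\varepsilon>0$ be small. Define a number $c$, a vector $u$ and a basis vector $r'\in R$ as follows.

- If $n\ge3$, let $c=1-b^2$ and $u=b^2p-cr$, and let $r'$ have degree $d-1$.
- If $n=2$ and $d\ge3$, let $c=1-b^2-\varepsilon^2$ and $u=r$, and let $r'$ have degree $d-2$.
- If $n=d=2$, let $c=1-b^2$ and omit the terms with $\varepsilon$ below.

With $\kappa=(1-b^2-b^4/c)^{1/2}$, set
$$C_1=b\big(q(p+r)^t+(p+r)q^t\big)+\varepsilon\Gamma,\qquad C_2=\kappa pp^t,\qquad C_i=0\quad(i\ge3),$$
and then add $\varepsilon(ur'^t+r'u^t)$ to $C_n$. The resulting tuple $C$ is banded.

The operator $\Delta_C$ splits along $\mathbb Rq\oplus\operatorname{span}(p,r)\oplus R$. Its first block is $19/24$ and its last block is $I-O(\varepsilon^2)$. Its middle block is
$$\begin{bmatrix}b^4/c&-b^2\\-b^2&c\end{bmatrix},$$
from which $\varepsilon^2uu^t$ is subtracted when $n\ge3$. Hence $C\in\overline{\mathcal T}_0$, the kernel $K_C$ is spanned by $v=cp+b^2r$, and all other eigenvalues of $\Delta_C$ exceed $1/2$. Moreover $K_C+V=\mathbb Rp+V$, and
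$$C_1v=b(c+b^2)q,\qquad C_iv\in K_C+V\quad(i\ge2). \tag{6}$$
In particular, $C$ is regular.

Given an invariant subspace of $C$, either it or its orthogonal complement contains $v$. That subspace then contains $q$ and $p+r$, hence $p$ and $r$, hence $r'$ and all of $R$. So $C$ is irreducible.

*Step 2: the induction.* Call $A\in\overline{\mathcal T}_j$ *suitable* if it is regular and irreducible, has defect $m-1$, agrees with $C$ on $p,q,r$, and all nonzero eigenvalues of $\Delta_A$ exceed $1/2$. Suitable tuples satisfy (5) and have $v\in K_A$. The tuple $C$ is suitable. By Proposition 3.5(2), it remains to find a dilation with these properties for every suitable $A\in\overline{\mathcal T}_j$ with $j<n^d-2n$.

We have $\dim K_A=j+1$, so regularity gives
$$\dim\mathcal R_A=n(n^{d-1}-1)-(j+1)\ge n .$$
Every $\gamma\in\mathcal R_A$ has $\gamma_1,\dots,\gamma_n\perp p,r$. It also has $\gamma_1\perp q$, by (6) and $\gamma\perp\mathbf Av$. Imposing $n-1$ further linear conditions, we find $0\ne\gamma\in\mathcal R_A$ with $\gamma_1,\dots,\gamma_n\perp p,q,r$.

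Choose $l\in\{1,\dots,n\}$ with $\|\gamma_l\|^2\le\|\gamma\|^2/2$. Since $\|\Delta_A^+\|<2$, we have $\langle\Delta_A^+\gamma_l,\gamma_l\rangle<Q_A(\gamma)$. For small $\theta>0$, apply Lemma 3.3 to $\theta\gamma$ and the vector $\nu$ whose only nonzero coordinate is
$$\nu_l=\left(\frac{1-\theta^2Q_A(\gamma)}{1-\theta^2\langle\Delta_A^+\gamma_l,\gamma_l\rangle}\right)^{1/2}<1 .$$
We get a regular dilation $B$ of defect $m-1$ that agrees with $C$ on $p,q,r$. As $\theta\to0$, it tends to the direct sum of $A$ and a point of the unit sphere in $\mathbb R^n$. So $\Delta_B\to\Delta_A\oplus0$, and for small $\theta$ the nonzero eigenvalues of $\Delta_B$ exceed $1/2$.

Suppose $B$ were reducible along a sequence $\theta\to0$. Since $A$ is irreducible of size at least three, the only nontrivial invariant subspaces of the limit are $\mathbb Re$ and its orthogonal complement. Along a subsequence, $B$ would therefore have a common eigenvector tending to $e$. This is an eigenvector of $\Delta_B$ with eigenvalue tending to $0$, so it eventually lies in $K_B$. That contradicts regularity. Hence $B$ is suitable for small $\theta$. ∎

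*3.2.5. The last $2n$ columns.* These come from an explicit tuple that does not depend on $d$.

**Lemma 3.7.** *Let $G$ have the orthonormal basis $q,x_1,\dots,x_{2n}$, and put $G_l=\operatorname{span}(q,x_1,\dots,x_l)$. There is a tuple $S$ on $G$ such that, with $\Theta=I-\frac5{24}qq^t-\sum_iS_i^2$:*

1. *$S_1q=0$, and $\langle S_iq,q\rangle=0$ for all $i$.*
2. *$\Theta=\lambda yy^t+\lambda'y'y'^t$, where $0<\lambda<\lambda'<1/2$ and $y,y'$ are orthonormal. One of $y,y'$ is orthogonal to $q$, and $\langle S_ny,y'\rangle\ne0$.*
3. *$\ker\Theta$ has a basis $v_2,\dots,v_{2n}$ with $v_l\in G_l\setminus G_{l-1}$ and $S_iv_l\in G_{l-1}$ for all $i$.*

*Proof.* We use induction on $n$. For $n=2$, let $S_1$ vanish on $\operatorname{span}(q,x_3)$ and act on $\operatorname{span}(x_1,x_2,x_4)$ by the matrix $U$ below. Let $S_2=Z+Z^t$, where $Z$ maps $\operatorname{span}(q,x_3)$ to $\operatorname{span}(x_1,x_2,x_4)$:
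$$U=\begin{bmatrix}\frac1{\sqrt2}&0&-\frac1{\sqrt{14}}\\[2pt]0&0&\frac1{\sqrt7}\\[2pt]-\frac1{\sqrt{14}}&\frac1{\sqrt7}&\frac3{7\sqrt2}\end{bmatrix},\qquad
Z=\begin{bmatrix}\frac12&\frac13\\[2pt]\frac1{\sqrt2}&-\frac{\sqrt2}3\\[2pt]\frac1{2\sqrt7}&\frac2{\sqrt7}\end{bmatrix}.$$
With $u=(1,-\sqrt2,-3/\sqrt7)^t$ and $u'=(1,4)^t$, multiplication gives
$$I-U^2-ZZ^t=\tfrac{17}{252}uu^t,\qquad \operatorname{diag}(\tfrac{19}{24},1)-Z^tZ=\tfrac1{168}u'u'^t,\qquad u^tZu'=-\tfrac17 .$$
So items 1 and 2 hold, with $\lambda=17/168$ and $\lambda'=85/294$. Item 3 holds with
$$v_2=\sqrt2x_1+x_2,\qquad v_3=4q-x_3,\qquad v_4=3x_1+\sqrt7x_4 .$$

Given the tuple for $n$, adjoin $e=x_{2n+1}$ and $e'=x_{2n+2}$, and extend $S_1,\dots,S_n$ by zero. For small $\theta>0$ put
$$\delta=\lambda'-\lambda,\qquad \omega=(1-\lambda)\sin^2\theta,\qquad \mu=\Big(\frac{\delta-\omega}{\delta-\omega\lambda'}\Big)^{1/2}\in(0,1).$$
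Let $S_{n+1}=Z+Z^t$, where now $Z$ maps $\operatorname{span}(y',e')$ to $\operatorname{span}(y,e)$ by
$$Z=\begin{bmatrix}\sqrt\lambda\cos\theta&-\mu\sqrt\lambda\sin\theta\\ \sin\theta&\mu\cos\theta\end{bmatrix}.$$
Item 1 persists because $q$ is orthogonal to $y$ or to $y'$. Both $S_{n+1}$ and the new $\Theta$ vanish on the old vectors $v_l$. On $\operatorname{span}(y,e)$ and on $\operatorname{span}(y',e')$ the new $\Theta$ has the blocks
$$P=\operatorname{diag}(\lambda,1)-ZZ^t=(1-\mu^2)zz^t,\qquad z=(-\sqrt\lambda\sin\theta,\ \cos\theta)^t,$$
$$P'=\operatorname{diag}(\lambda',1)-Z^tZ=\begin{bmatrix}\delta-\omega&-\mu(1-\lambda)\sin\theta\cos\theta\\ *&1-\mu^2(1-\omega)\end{bmatrix}.$$
Here $\det P'=\delta-\omega-\mu^2(\delta-\omega\lambda')=0$. So both blocks are positive semidefinite of rank one. Their nonzero eigenvalues are $\operatorname{tr}P$ and $\operatorname{tr}P'=\operatorname{tr}P+\delta$. Since $\mu\to1$ as $\theta\to0$, both are less than $1/2$ for small $\theta$.

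The corresponding eigenvectors are $z$ and $z'=P'e'$, and one of them is orthogonal to $q$. From $\mu Z^tz=Z^tZe'=e'-P'e'$ we get
$$\mu\langle Zz',z\rangle=(1-\operatorname{tr}P')\,P'_{22}\ne0 .$$
This proves item 2.

For item 3, take $v_{2n+1}=(\cos\theta)y+(\sqrt\lambda\sin\theta)e$. It lies in $\ker P$, and $S_{n+1}v_{2n+1}=\sqrt\lambda\,y'\in G_{2n}$. Let $v_{2n+2}$ span $\ker P'$. Its $e'$-coordinate is nonzero because $P'_{11}>0$, and $S_{n+1}v_{2n+2}\in\operatorname{span}(y,e)\subseteq G_{2n+1}$. Finally, the ranges of $S_1,\dots,S_n$ lie in $G_{2n}$. ∎

*3.2.6. Concluding the proof in even degree.* Let $A$ and $q$ be as in Proposition 3.6, with $A$ acting on $H$, and let $S$ be as in Lemma 3.7. Glue the two spaces along $q$ to form $H+G=(H\ominus\mathbb Rq)\oplus G$. Extend both tuples by zero, and put $\hat A_i=A_i+S_i$.

For each $i$, one of $A_i,S_i$ annihilates $q$, so $A_iS_i=S_iA_i=0$. By (5),
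$$\Delta_{\hat A}=\Delta_A|_{H\ominus\mathbb Rq}\oplus\Theta .$$
Thus $\hat A\in\mathbb B$ and $K_{\hat A}=K_A+\operatorname{span}(v_2,\dots,v_{2n})$.

Let $A^{[l]}$ be the compression of $\hat A$ to $H+G_l$. Then $A^{[0]}=A$, and each $A^{[l]}$ is a dilation of $A^{[l-1]}$, since $G\perp V$. A vector $x\in H+G_l$ lies in $K_{A^{[l]}}$ exactly when $x\in K_{\hat A}$ and all $\hat A_ix$ lie in $H+G_l$. Hence
$$K_{A^{[l]}}=K_A+\operatorname{span}(v_2,\dots,v_l).$$
It follows that $A^{[1]}$ is regular of defect $m$, and that $A^{[2]},\dots,A^{[2n]}$ are taut dilations. They are regular by Lemma 3.3. Applying Proposition 3.5(2) once and Proposition 3.5(1) at each later step, we obtain
$$\hat A\in\overline{\mathcal T}_{n^d}.$$

We claim that $\hat A$ is irreducible. Let $M$ be an invariant subspace. The eigenvalues $\lambda,\lambda'$ of $\Delta_{\hat A}$ are simple, so each of $y,y'$ lies in $M$ or in $M^\perp$. Since $\langle\hat A_ny,y'\rangle=\langle S_ny,y'\rangle\ne0$, we may assume that both lie in $M$. Put
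$$M_l=\operatorname{span}(y,y',x_{l+1},\dots,x_{2n})=G\ominus\operatorname{span}(v_2,\dots,v_l).$$
Then $M_{2n}\subseteq M$. Suppose $M_l\subseteq M$ for some $l\ge2$. By Lemma 3.7(3), $\hat A_ix_l=S_ix_l\in M_l$. Therefore
$$x_l=\Theta x_l+\sum_i\hat A_i(\hat A_ix_l)\in M,$$
and $M_{l-1}\subseteq M$. We conclude that $G=M_1\subseteq M$. Then $M^\perp\subseteq H\ominus\mathbb Rq$ is invariant under the irreducible tuple $A$, so $M^\perp=0$.

Irreducibility is an open condition, so $\mathcal T_{n^d}$ contains an irreducible tuple. Propositions 3.4 and 2.2 now give $\tau_{\mathbb B}(2d)=m+n^d=\sigma(d)$.

*3.2.7. The remaining degrees.* For $d\ge2$, monotonicity and Proposition 2.2 give $\tau_{\mathbb B}(2d+1)=\sigma(d)$.

For $k=3$, take an orthonormal basis $\xi,x_1,\dots,x_n$, put $x_{n+1}=x_1$, and let $0<n\varepsilon^2<1$. Set
$$A_i=\varepsilon(\xi x_i^t+x_i\xi^t)+\sqrt{1-\varepsilon^2}\,x_{i+1}x_{i+1}^t .$$
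Then $H_1$ is the whole space and $\Delta_A=(1-n\varepsilon^2)\xi\xi^t$, so $A$ is irreducible. In a decomposition (1), $A$ is a compression of $A'$ by Lemma 2.3(3), and $\sum_i\|A_ix_l\|^2=1$. Hence every $x_l$ lies in every $F_i$. By Lemma 2.3(5), $L_{A,\xi}$ is extreme, and $\tau_{\mathbb B}(3)=\sigma(1)$.

The case $k\le2$ is classical. A functional in $\mathcal L_{\mathbb B}(2)$ is given by a mean $\alpha\in\mathbb R^n$ and a covariance matrix $\Sigma\succeq0$ with $\operatorname{tr}\Sigma\le1-\|\alpha\|^2$. So $\Sigma$ is a convex combination of $0$ and matrices $(1-\|\alpha\|^2)uu^t$ with $\|u\|=1$. Each of the latter is the covariance of the measure with mean $\alpha$ on the ends of the chord through $\alpha$ in direction $u$. Thus every extreme point has rank one. This finishes the proof of Theorem 3.1. ∎

## 4. The test rank of the polydisc

**4.1. Main result.** For $d\ge1$, put $a=n^{d-1}$, and let $\rho$ be the largest integer with
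$$\rho(\rho+1)\le na(a+1)=n^{2d-1}+n^d .$$

**Theorem 4.1.** *Let $n\ge2$.*

1. *$\tau_{\mathbb D}(2d+1)=\sigma(d)$ for $d\ge0$.*
2. *$\sigma(d-1)\le\tau_{\mathbb D}(2d)\le\sigma(d-1)+\rho$ for $d\ge1$.*
3. *$\tau_{\mathbb D}(2d)=\sigma(d-1)+\rho$ if $d\ge2$ and $n\ge17$.*

We use two known results. The first is what separates the polydisc from the ball.

**Theorem 4.2** (Krein [Kre47]). *Let $H'\subseteq H$ be Euclidean spaces. Every contraction $R\colon H'\to H$ with $\langle Rx,y\rangle=\langle x,Ry\rangle$ for $x,y\in H'$ extends to a symmetric contraction on $H$.*

**Theorem 4.3** (Carlini, Catalisano & Geramita [CCG, Theorem 3.2]). *Let $a,\rho$ be positive integers with $2a\le\rho$ and $\binom{\rho+1}2\le n\binom{a+1}2$. Then no nonzero quadratic form on $\mathbb C^\rho$ vanishes on $n$ generic subspaces of dimension $a$.*

Here *generic* refers to a nonempty Zariski open set, so the conclusion also holds for an open dense set of $n$-tuples of real subspaces.

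**4.2. Proof of Theorem 4.1.**

*4.2.1. Odd degree.* We may assume $d\ge1$. Let $H$ have an orthonormal basis $e_w$, $\deg w\le d$, and let $\xi=e_1$. For each $i$, partition the words into strings
$$w,\ X_iw,\ \dots,\ X_i^{d-\deg w}w,$$
where $w$ does not begin with $X_i$. On each string let $A_i$ be a symmetric tridiagonal matrix of norm one with nonzero off-diagonal entries. Take it negative definite on the string of the empty word and positive definite on all others. Then $A\in\mathbb D$, and by triangularity $H_j=\operatorname{span}\{e_w\mid\deg w\le j\}$ for $j\le d$.

An operator commuting with $A$ preserves the negative spectral subspaces of $A_1$ and $A_2$. These intersect in $\mathbb R\xi$, and $\xi$ is cyclic, so $A$ is irreducible.

Each string carries an eigenvector $x$ of $A_i$ with eigenvalue $\pm1$, and the last coordinate of $x$ is nonzero. Together with $H_{d-1}$, these eigenvectors span $H$. In a decomposition (1), each such $x$ lies in $F_i$, by Lemma 2.3(3) and $\|A_i'\|\le1$. So $F_i=H$ for all $i$, and $L_{A,\xi}$ is extreme of rank $\sigma(d)$. This proves item 1 and, by monotonicity, the lower bound in item 2.

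*4.2.2. The upper bound in even degree.* We apply the dimension count of Barvinok and Pataki [Bar95, Pat98] to the top-degree moments. Let $L=L_{A,\xi}\in\mathcal L_{\mathbb D}(2d)$, with $A$ acting on $H_d=H_{d-1}\oplus E$. Write the restriction of $A_i$ to $H_{d-1}$ as $x\mapsto C_ix\oplus B_ix$. The map $B_i$ vanishes on $H_{d-2}$ (with $H_{-1}=0$), so it has rank at most $a$.

Suppose $\dim E>\rho$. Then $\binom{\dim E+1}2>n\binom{a+1}2$. So there is a symmetric operator $S\ne0$ on $E$ with $\|S\|<1$ and $B_i^tSB_i=0$ for all $i$. The maps
$$x\mapsto C_ix\oplus(I\pm S)^{1/2}B_ix$$
satisfy the hypotheses of Theorem 4.2, and hence extend to tuples $A^\pm\in\mathbb D$. For $\deg g\le d$,
$$g(A^\pm)\xi=\big(I\oplus(I\pm S)^{1/2}\big)g(A)\xi .$$
Thus $L$ is the midpoint of the distinct functionals $L_{A^\pm,\xi}$. Every extreme point therefore has rank at most $\sigma(d-1)+\rho$, which completes item 2.

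*4.2.3. The matching lower bound.* Let $d\ge2$ and $n\ge17$, so that $a\ge n$ and $\rho\ge2a$. Use the notation of §2.3, and let $\pi\colon W\to W\ominus V=\mathbb R^a$ be the orthogonal projection. Given a banded tuple $C$ with $\|C_i\|<1$ and isometries $O_i\colon\mathbb R^a\to\mathbb R^\rho$, put
$$B_i=O_i\big(\pi(I-C_i^2)^{-1}\pi^t\big)^{-1/2}\pi .$$
Conjugating $B_i^tB_i$ by $(I-C_i^2)^{-1/2}$ gives an orthogonal projection. Hence $x\mapsto C_ix\oplus B_ix$ is a contraction, and it is isometric on the subspace $N_i=(I-C_i^2)^{-1}\pi^t\mathbb R^a$. Moreover, $B_iN_i$ is the range of $O_i$. By Theorem 4.2 these maps extend to a tuple $A\in\mathbb D$ on $W\oplus\mathbb R^\rho$.

**Lemma 4.4.** *The data $C$ and $O_1,\dots,O_n$ can be chosen so that:*

1. *$C$ is generating.*
2. *No nonzero quadratic form on $\mathbb R^\rho$ vanishes on the ranges of all the $O_i$.*
3. *If $T_0$ is symmetric on $W$, if $Y\colon W\to\mathbb R^\rho$ is linear, and if*
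$$T_0C_i-C_iT_0+Y^tB_i-B_i^tY=0\quad\text{for all }i, \tag{7}$$
*then $T_0$ is scalar and $Y=0$.*

*Proof.* The first two conditions hold on open dense sets of data, by §2.3 and Theorem 4.3. The third condition is open, so it suffices to satisfy it once.

Let $(C_1,C_2)$ be an irreducible banded pair of strict contractions. For instance, order the basis by degree and take a diagonal matrix with distinct entries and a tridiagonal matrix with nonzero off-diagonal entries. Let $C_i=0$ for $i\ge3$, so that $B_i=O_i\pi$ for these $i$.

Put $\ell=\lceil\rho/a\rceil$. Since $(\rho/a)^2<n(1+1/a)\le n+1$ and $n\ge17$, we have $3\ell\le n-2$. Choose isometries $\iota_1,\dots,\iota_\ell\colon\mathbb R^a\to\mathbb R^\rho$ whose ranges span $\mathbb R^\rho$, with the first range orthogonal to all the others. Let $P$ be the cyclic shift on $\mathbb R^a$. Let $M,M'$ be diagonal matrices, each with distinct positive diagonal entries, such that $M^2+M'^2=I$. Include among $O_3,\dots,O_n$ the $3\ell$ isometries
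$$\iota_j,\ \ \iota_jP\quad(1\le j\le\ell),\qquad \iota_1M+\iota_jM'\quad(2\le j\le\ell),\qquad \iota_1M-\iota_2M' .$$

By (7), $Y^tO\pi$ is symmetric for every $O$ in the linear span of this list. The span contains $\iota_1M$ and all $\iota_jM'$ with $j\ge2$. The operators $Y^t\iota_j\pi$ vanish on $V$, so by symmetry $\iota_j^tY$ vanishes on $V$ for all $j$. Hence $Y|_V=0$.

The matrix $Z_j=\pi Y^t\iota_j$ is symmetric and commutes with $M$ or $M'$, so it is diagonal. Since $Z_jP$ is also symmetric and $a\ge3$, we get $Z_j=0$. Thus $Y=0$. Now (7) for $i=1,2$ shows that $T_0$ is scalar. ∎

With these data, $H_{d-1}=W$. By Lemma 4.4(2) the ranges of the $O_i$ span $\mathbb R^\rho$, so $H_d=W\oplus\mathbb R^\rho$. Consider a decomposition (1) of $L_{A,\xi}$, and write
$$T=\begin{bmatrix}T_0&Y^t\\Y&T_1\end{bmatrix}.$$
Lemma 2.3(1) gives (7), so $Y=0$ and $T_0=cI$ for some scalar $c$. Lemma 2.3(2), applied to $x\in N_i$, gives
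$$\langle(T_1-cI)B_ix,B_ix\rangle=0 .$$
By Lemma 4.4(2), $T_1=cI$. So $T$ is scalar, and by Lemma 2.3(4), $L_{A,\xi}$ is an extreme point of rank $\sigma(d-1)+\rho$. This finishes the proof of Theorem 4.1. ∎

## 5. The order of the single SDP

Let $M_{\mathbb K,d}$ be the cone generated by the polynomials $g^*g$ with $\deg g\le d$ and $h^*sh$ with $\deg h\le d-1$. Here $s=1-\sum_iX_i^2$ for the ball, and $s$ runs through $1-X_1^2,\dots,1-X_n^2$ for the polydisc. These cones are closed [CKP12, Proposition 3.12]. By [CKP12, Theorem 3.4], a symmetric $f$ of degree at most $2d$ is positive semidefinite on $\mathbb K$ if and only if $f\in M_{\mathbb K,d+1}$.

The first item below is a consequence of Theorem 3.1. The second is a short application of Krein's theorem, included for comparison.

**Corollary 5.1.** *Let $n\ge2$.*

1. *For $d\ge2$, some symmetric $f\in\mathbb R\langle X\rangle_{2d}$ is positive semidefinite on $\mathbb B$ but does not lie in $M_{\mathbb B,d}$.*
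2. *For $d\ge1$, every symmetric $f\in\mathbb R\langle X\rangle_{2d}$ that is positive semidefinite on $\mathbb D$ lies in $M_{\mathbb D,d}$.*

*Proof.* By Theorem 3.1 and Proposition 2.2, $\mathcal L_{\mathbb B}(2d)$ has an exposed point $L$ with positive definite Hankel matrix. Choose $f=f^*$ such that $L(f)=0$ and $L'(f)>0$ for all other $L'\in\mathcal L_{\mathbb B}(2d)$. Suppose
$$f=\sum_jg_j^*g_j+\sum_jh_j^*sh_j\in M_{\mathbb B,d}.$$
Applying $L$ gives $g_j=0$ for all $j$. Then $f$ vanishes at every point of the unit sphere in $\mathbb R^n$, contradicting the choice of $f$. This proves item 1.

For item 2, let $f\notin M_{\mathbb D,d}$. There is a linear functional $L$ on $\mathbb R\langle X\rangle_{2d}$ with $L(g^*)=L(g)$ that is nonnegative on $M_{\mathbb D,d}$ and has $L(f)<0$. Let $H$ be the quotient of $\mathbb R\langle X\rangle_d$ by the null space of the form $L(g^*h)$, and let $H'$ be the image of $\mathbb R\langle X\rangle_{d-1}$ in $H$.

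Since $L(h^*X_i^2h)\le L(h^*h)$ for $\deg h\le d-1$, left multiplication by $X_i$ is a well-defined symmetric contraction $H'\to H$. Extend these maps to a tuple $A\in\mathbb D$ by Theorem 4.2. If $\xi$ is the class of $1$, then $\langle f(A)\xi,\xi\rangle=L(f)<0$. ∎

## 6. Concluding remarks

For $n,d\ge2$, both bounds of [CKP12] are optimal on the ball: neither the order $d+1$ of the SDP nor the size $\sigma(d)$ of the optimizer can be reduced. On the polydisc both can be reduced. The difference comes from Theorem 4.2, which allows a partially known tuple in the polydisc to be completed one variable at a time.

The polynomials witnessing our lower bounds come from limiting arguments and Straszewicz's theorem, and we do not give their coefficients. For the polydisc in even degree with $n\le16$ or $d=1$, we have proved only the bounds in Theorem 4.1(2).
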